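# Robust Situational Reinforcement Learning against Truly Exogenous Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

In situational reinforcement learning, part of the state is a *context* that the agent cannot influence. The robust situational MDP (RS-MDP) of Zhang et al. (2023) protects against Huber contamination of the context transition. However, its adversary reacts to the agent's state and action, so the disturbed context is no longer exogenous. We determine the cost of removing this relaxation. Let $I$ be the Shannon capacity of the contamination channel times the effective horizon. We prove that the RS-MDP of $N$ copies of the system sharing one context has value within $\sqrt{I/(2N)}$ of the truly exogenous robust value, and that this rate is optimal. For $S$ endogenous states, boundedly many actions and fixed accuracy, this gives a policy with $O((1+I)\log S)$ bits of memory, computable in time $S^{O(1+I)}$ up to polynomial factors. The memory bound is optimal up to a constant. Under the Exponential Time Hypothesis, the exponent of the running time is optimal up to logarithmic factors. In particular, with a constant expected number of disturbances, the problem can be approximated in quasi-polynomial time but, under that hypothesis, not in polynomial time.

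## 1. Introduction

Many control tasks depend on a process that evolves regardless of the controller, such as demand, weather or market prices. Situational RL calls this process the context and separates it from the endogenous state. The endogenous dynamics are often well understood, while the law of the context may change between training and deployment.

Zhang et al. (2023) model such changes by letting an adversary choose the next context with probability $\beta$. They allow this choice to depend on the agent's state and action, which yields a robust Bellman equation. But the weather does not observe the agent. An adversary that does can defeat every attempt to spread risk, so the resulting criterion may fail to distinguish good policies from bad ones.

The problem that motivates the RS-MDP is therefore a game in which the adversary sees only past contexts. This game has no Bellman equation on the original state space. General methods for it work either on the tree of histories, which is exponential in the horizon, or on the adversary's beliefs, which is exponential in the number of states.

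We show that a different quantity governs the problem: *the amount of information that the adversary can send through the context*. If this amount is small, observing the agent is of little use against several copies that all face the same context. Applying the RS-MDP to such a *fleet* then solves the exogenous problem. Conversely, an adversary that can send information can audit the agent, forcing it to remember and to compute.

Our contributions are the following.

- (Section 2) We formulate the truly exogenous problem and show that its exact version is undecidable.
- (Section 3) We prove that fleet RS-MDPs converge to it at the optimal rate $\sqrt{I/N}$. For bounded $I$, this gives what is to our knowledge the first approximation scheme that is polynomial in both the number of states and the horizon.
- (Section 4) We prove lower bounds that apply to all methods. They match the memory of the fleet policy and nearly match the exponent of its running time.

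## 2. Problem Formulations

The sets of endogenous states, contexts and actions are finite, with sizes $S$, $Z$ and $A$. The endogenous transition is $P(s'|s,z,a)$, the nominal context transition is $\bar P(z'|z)$, and the reward is $r(s,z,a)\in[0,1]$. The model and the initial pair $(s_0,z_0)$ are given. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Logarithms are natural unless a base is shown. The admissible laws of the next context are

$$\mathcal U_z=\{(1-\beta)\bar P(\cdot|z)+\beta q:\ q\text{ a distribution on contexts}\}.\tag{1}$$

An *exogenous disturbance* $\nu$ draws $z_{t+1}$ from a law $\nu_t(\cdot|z_{0:t})\in\mathcal U_{z_t}$ that depends only on past contexts. This includes stationary shifts, seasonal shifts and hidden regimes. A policy $\pi$ may randomize and may use its entire history. Define

$$J(\pi,\nu)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,z_t,a_t),\qquad V_{\rm exo}=\sup_\pi\inf_\nu J(\pi,\nu).\tag{2}$$

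A policy is *$\epsilon$-optimal* if $\inf_\nu J(\pi,\nu)\ge V_{\rm exo}-\epsilon$. It has *$M$ memory states* if it keeps a variable $m_t$ with $M$ possible values and draws $(a_t,m_{t+1})$ from a law depending only on $(t,m_t,s_t,z_t)$. The initial memory may be random.

We define the *capacity* and the *information budget* by

$$C=\max_z\min_{\mu}\max_{p\in\mathcal U_z}\mathrm{KL}(p\|\mu),\qquad I=CH,\tag{3}$$

where $\mu$ ranges over distributions on contexts. For each $z$, the inner min–max is the Shannon capacity of the channel $x\mapsto(1-\beta)\bar P(\cdot|z)+\beta\delta_x$ (Csiszár & Körner, 2011).

Take $\mu=(1-\beta)\bar P(\cdot|z)+\beta\,\mathrm{Unif}$. Convexity of KL gives

$$I\le\beta H\log Z.\tag{4}$$

Here $\beta H$ is the expected number of disturbances in one effective horizon.

### 2.1. A Motivating Example

At each step a vehicle chooses which of $K$ lanes to use next. Context $0$ means that the road is clear, and context $k\ge1$ means that lane $k$ is blocked. The initial and nominal context is $0$. The reward is $0$ in a blocked lane and $1$ otherwise.

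The RS-MDP adversary sees the chosen lane and blocks it whenever it can. Every policy has robust value $1-\gamma\beta$, so always using lane 1 counts as optimal. That policy also loses $\gamma\beta$ under a simple stationary shift. A uniformly random lane loses at most $\gamma\beta/K$ under every exogenous disturbance.

Now let the RS-MDP adversary face $K$ vehicles on the same road, scored by their average reward. It can block only one lane at a time. The vehicles spread out and obtain $1-\gamma\beta/K$, which equals $V_{\rm exo}$.

We will show that this device works approximately for every system. No method can work exactly.

**Proposition 2.1.** *For all fixed rational $\beta\in(0,1)$ and $\gamma$, it is undecidable whether a given rational instance has $V_{\rm exo}\ge1/2$. This holds even for two contexts with a uniform nominal law.*

The proof is in Appendix A.1.

## 3. Exogenous Robustness through Fleets

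Section 3.1 defines the fleet operator and bounds its error. Section 3.2 converts its solution into a policy for a single system.

### 3.1. The Fleet Robust Bellman Operator

The *$N$-fleet* has state $\mathbf s=(s^1,\dots,s^N)$ and action $\mathbf a=(a^1,\dots,a^N)$. The copies share one context and move independently according to $P$. The adversary sees $(\mathbf s,z,\mathbf a)$. This is an ordinary RS-MDP, with operator

$$(\mathcal B_NV)(\mathbf s,z)=\max_{\mathbf a}\Big\{\frac{1-\gamma}{N}\sum_{i=1}^Nr(s^i,z,a^i)+\gamma\min_{p\in\mathcal U_z}\mathbb E_{z'\sim p}\,\mathbb E_{\mathbf s'}V(\mathbf s',z')\Big\}.\tag{5}$$

The operator is a $\gamma$-contraction. At its fixed point, the maximizers and minimizers are optimal against all history-dependent randomized opponents (Shapley, 1953; Iyengar, 2005). Let $V_N$ be the fixed point evaluated at $((s_0,\dots,s_0),z_0)$. Thus $V_1$ is the normalized optimal value of Zhang et al. (2023).

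**Theorem 3.1.** *The following hold for every $N\ge1$, and also for arbitrary nonempty compact convex sets $\mathcal U_z$ in place of (1).*

*(a) Every instance satisfies*

$$0\le V_{\rm exo}-V_N\le\sqrt{\frac{I}{2N}}.\tag{6}$$

*(b) Suppose that there are distributions $\kappa_z$ with $P(\cdot|s,z,a)\ge\eta\,\kappa_z$ for all $s,z,a$. Then for every integer $L\ge1$,*

$$V_{\rm exo}-V_N\le\sqrt{\frac{CL}{2N}}+2(1-\eta)^L.$$

The proof is in Appendix A.2. The bound (6) does not involve $S$ or $A$, and it involves the horizon only through $I$. Part (b) removes the horizon altogether for systems that forget their endogenous state.

The bound can also be independent of $Z$. Suppose that $q$ is restricted by $q\le Kq_z$ for a proposal law $q_z$. This covers an adversary that picks one of $K$ sampled candidates. The argument for (4) then gives $I\le\beta H\log K$. For the values $\beta=0.01$, $\gamma=0.99$ and $K=16$ in the inventory experiment of Zhang et al. (2023), this is less than $2.8$.

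Capacity is the right measure for every context-independent nominal law.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Fix $Z\ge2$, $\beta>0$ and a nominal law $\bar P$ that does not depend on $z$. For every sufficiently large $H$, some instance satisfies*

$$V_{\rm exo}-V_N\ge c\min\{1,\sqrt{I/N}\}\qquad\text{for all }N\ge1.$$

The proof is in Appendix A.3.

### 3.2. The Fleet Policy

Given a stationary policy for the $N$-fleet, a single agent acts as follows.

1. It draws an index $i\in\{1,\dots,N\}$ uniformly, once.
2. It treats the real system as copy $i$ and simulates the other copies using the observed contexts.
3. At each step, it computes the fleet action and executes its $i$-th component.

**Corollary 3.3.** *Let $\epsilon\in(0,1)$ and let $N\ge2I/\epsilon^2$ be a positive integer. An $\epsilon$-optimal policy with $NS^{N-1}$ memory states, and an estimate of $V_{\rm exo}$ within $\epsilon$, can be computed with*

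$$(SA)^{O(N)}\,\mathrm{poly}(Z,H,\log(1/\epsilon))$$

*arithmetic operations.*

The proof is in Appendix A.2.

## 4. Lower Bounds

In this section $Z$ is even and the nominal law is uniform. Put

$$B=\beta H\log(1+\beta Z),\qquad D=\min\{B\log S,\ H\}.$$

Lemma A.1 shows that $I\le B$. The quantity $B$ is of order $\beta^2ZH$ when $\beta Z\le1$, and of order $\beta H\log(\beta Z)$ when $\beta Z\ge2$. We assume that

$$\min\{\beta H,B\}\ge c_0,\qquad S\ge(ZH)^{c_0},\tag{7}$$

where $c_0$ is a sufficiently large absolute integer. All instances below have at most $S$ endogenous states, two actions and deterministic endogenous transitions.

### 4.1. Memory

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all parameters satisfying (7), there is an instance in which every $\frac1{20}$-optimal policy has at least $e^{cD}$ memory states.*

The proof is in Appendix A.5. When $B\log S\le H$, this matches Corollary 3.3: the worst-case memory requirement is $\Theta(B\log S)$ bits. In contrast, the original RS-MDP always has a memoryless optimal policy.

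### 4.2. Running Time

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let the parameters satisfy (7), with $\beta$ and $\gamma$ rational of bit length $O(\log S)$. Let $\Phi$ be a CNF formula with $n\le cD/\log^2D$ variables, at most three literals per clause and at most three occurrences per variable. In time $\mathrm{poly}(S)$, one can construct an instance such that*

$$\Phi\text{ unsatisfiable}\ \Rightarrow\ V_{\rm exo}\ge0.9,\qquad \Phi\text{ satisfiable}\ \Rightarrow\ V_{\rm exo}\le0.1.$$

The proof is in Appendix A.6. The Exponential Time Hypothesis (ETH) implies that satisfiability of these formulas cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001; Tovey, 1984). So, when $B\log S\le H$, the exponent $O(B\log S)$ of Corollary 3.3 cannot be improved by more than a factor $O(\log^2D)$, apart from polynomial factors in the running time.

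**Corollary 4.3.** *Consider instances with two actions, $\beta H\le c_0$ and $Z,H\le S$. Their value can be approximated within any fixed $\epsilon$ in time $S^{O(\log S)}$. Under ETH, it cannot be approximated within $1/3$ in time $S^{o(\log S/(\log\log S)^2)}$.*

## 5. Related Works

**Situational RL:** Exogenous structure has been used to reduce the cost of learning (Sinclair et al., 2023; Maran et al., 2026; Pla et al., 2026). Zhang et al. (2023) introduce the contamination model (1). Their value is the first level of our hierarchy.

**Robust RL:** Rectangular uncertainty admits dynamic programming (Iyengar, 2005), while general uncertainty sets lead to hard problems (Wiesemann et al., 2013). Mannor et al. (2012) limit the number of deviations. Schlisselberg et al. (2026) obtain regret bounds exponential only in the number of adversarial steps. Wang & Si (2026) study non-rectangular average-reward problems.

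Problem (2) is a one-sided partially observable game. The general methods mentioned in Section 1 are those of Koller et al. (1994) and Horák et al. (2023). Proposition 2.1 adapts the approach of Madani et al. (2003).

**Oblivious and adaptive adversaries:** This distinction is classical for online algorithms (Ben-David et al., 1994). The closest antecedent of Theorem 3.1 is the replacement of a mixed strategy by a few samples (Ahlswede, 1978; Lipton & Young, 1994). A union bound over context sequences in that style requires $N$ of order at least $H\log Z$, which leaves planning exponential in the horizon. We use instead the information-theoretic bias bound of Russo & Zou (2016) and Xu & Raginsky (2017). Teams of agents also appear in collective metrical task systems (Cosson & Massoulié, 2024) and in robust mean-field control (Laurière et al., 2025).

**Proof systems:** Our lower bounds use the sum-check protocol (Lund et al., 1992), the inner-product protocol of Aaronson & Wigderson (2009), and the annotated index protocol of Chakrabarti et al. (2014). Abboud et al. (2017) used the inner-product protocol for other hardness-of-approximation results. Correcting errors by undoing them is an idea from interactive coding (Schulman, 1996). In our construction the adversary must audit claims that it never sees, using far fewer bits than the context history contains.

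## 6. Conclusions and Future Works

Robustness to truly exogenous disturbances can be obtained from an ordinary RS-MDP, applied to a fleet whose size is proportional to the adversary's information budget. In the range of Section 4 with $B\log S\le H$, the resulting memory is optimal at fixed accuracy and the running time is nearly optimal.

Two gaps remain. The time lower bound is conditional and loses a factor $\log^2D$ in the exponent. The dependence on $\epsilon$ is shown to be optimal only for the fleet value, not for all algorithms.

## A. Proofs

### A.1. Proof of Proposition 2.1

Given a rational probabilistic automaton over $\{0,1\}$ and a rational $\lambda\in(0,1)$, it is undecidable whether some word $w$ has acceptance probability $\mathrm{acc}(w)>\lambda$ (Blondel & Canterini, 2003).

Use one action. The endogenous state initializes the automaton at time $0$ and feeds it $z_t$ at even times $t\ge2$. The reward is $1/2$ at even times. At odd times it is

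$$\frac12-\frac12\Big(z_t-\frac{1-\beta}2\Big)\big(\mathbf 1\{\text{the current automaton state is accepting}\}-\lambda\big).$$

Fix an odd $t$ and condition on $z_{0:t-1}$. Let $w$ be the word read so far and $q$ the contamination used for $z_t$. The automaton state and $z_t$ are conditionally independent, so the expected reward is

$$\tfrac12-\tfrac\beta2\,q(1)\,(\mathrm{acc}(w)-\lambda).$$

If no word exceeds $\lambda$, this is always at least $1/2$. Otherwise, let the disturbance make the letters uniform. At odd times, let it use $\delta_1$ if $\mathrm{acc}(w)>\lambda$ and $\delta_0$ if not. The return is then less than $1/2$. □

### A.2. Proofs of Theorem 3.1 and Corollary 3.3

**The inequality $V_N\le V_{\rm exo}$.** Apply Section 3.2 to an optimal fleet policy, and fix an exogenous $\nu$. The joint law of the contexts and the $N$ copies does not depend on which copy is real. Hence the agent's return equals the fleet's return against $\nu$. This is at least $V_N$, because $\nu$ is an admissible adversary for the fleet.

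**Part (a).** Fix a policy $\pi$. Let the seed $W$ collect all randomness used by $\pi$ and by the endogenous transitions. The reward at time $t$ is then a function $f_t(W,z_{0:t})\in[0,1]$. Put $\bar f_t(z_{0:t})=\mathbb E_Wf_t(W,z_{0:t})$. Exogenous contexts are independent of $W$, so

$$J(\pi,\nu)=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\nu\bar f_t(z_{0:t}).\tag{8}$$

Let each copy in the fleet run $\pi$, with independent seeds $\mathbf W=(W^1,\dots,W^N)$, against the optimal fleet adversary. The fleet's return is at most $V_N$.

Given $(\mathbf W,z_{0:t})$, the next context has a law $p_t\in\mathcal U_{z_t}$. Given $z_{0:t}$ alone, it has the law $\mathbb E[p_t|z_{0:t}]$, which lies in $\mathcal U_{z_t}$ by convexity. Thus the *marginal* law of the contexts is that of an exogenous disturbance $\nu$.

Let $\mu_z$ attain the inner minimum in (3). Let $\mathbb P_t$ be the actual law of $(\mathbf W,z_{0:t})$. Let $\mathbb Q_t$ be its law when the contexts follow the kernel $\mu_z$ independently of $\mathbf W$. By the chain rule,

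$$\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)=\sum_{u<t}\mathbb E\,\mathrm{KL}(p_u\|\mu_{z_u})\le tC.$$

Put $X_t=\bar f_t(z_{0:t})-\frac1N\sum_if_t(W^i,z_{0:t})$. Conditioning on the contexts and applying Hoeffding's lemma gives $\mathbb E_{\mathbb Q_t}e^{\lambda X_t}\le e^{\lambda^2/(8N)}$. The Donsker–Varadhan inequality now yields

$$\mathbb E_{\mathbb P_t}X_t\le\inf_{\lambda>0}\Big(\frac{tC}\lambda+\frac\lambda{8N}\Big)=\sqrt{\frac{tC}{2N}}.\tag{9}$$

The weights $(1-\gamma)\gamma^t$ sum to one and have mean $\gamma H\le H$. By (8), (9) and Jensen's inequality,

$$J(\pi,\nu)\le V_N+\sqrt{I/(2N)}.$$

Since $\pi$ was arbitrary, (6) follows.

**Part (b).** With the contexts held fixed, replace $\pi$ at each time by the conditional law of $a_t$ given $s_t$. By induction, this preserves the law of $(s_t,a_t)$ for every fixed context sequence, and hence preserves (8). We may therefore assume that $a_t$ is drawn from $(s_t,z_{0:t})$ using fresh randomness.

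Realize each transition by first tossing a reset coin of bias $\eta$. On a reset, draw the next state from $\kappa_{z_t}$.

For $t\le L$, use (9). For $t>L$, let $f'_t$ be the reward obtained by restarting the copy from $s_0$ at time $t-L$, with the same contexts and subsequent randomness. The two versions agree after their first reset. Replacing $f_t$ by $f'_t$ therefore changes $\mathbb EX_t$ by at most $2(1-\eta)^L$.

The functions $f'_t$ use only the seeds $\mathbf W'$ from step $t-L$ onward, and these are independent of $z_{0:t-L}$. By convexity, the law of $z_{u+1}$ given $(\mathbf W',z_{0:u})$ lies in $\mathcal U_{z_u}$. Use the reference law that keeps the distribution of $(\mathbf W',z_{0:t-L})$ and then follows $\mu_z$ for $L$ steps. The divergence is at most $LC$, so the argument for (9) gives $\sqrt{LC/(2N)}$. Summing over $t$ proves (b). □

**Corollary 3.3.** We have $V_{\rm exo}-V_N\le\epsilon/2$. The minimum in (5) is attained at a point mass $q$, so one application of $\mathcal B_N$ costs $(SA)^{O(N)}Z^2$ operations. After $O(H\log(H/\epsilon))$ applications, the iterate is within $\epsilon/(4H)$ of the fixed point. Its greedy policy then guarantees $V_N-\epsilon/2$. The first paragraph of this section transfers that guarantee to the single agent, who stores $i$ and the other $N-1$ states. □

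### A.3. Proof of Theorem 3.2

Here $C>0$. Let $T=\lceil H\rceil$. For large $T$, Shannon's coding theorem gives a code of length $T$ with $K=\lceil e^{CT/2}\rceil$ words and maximal error probability at most $1/4$.

Use one action. The first transition draws a uniform vector $\xi\in\{\pm1\}^K$ and stores it in the state. The state then records $z_2,\dots,z_{T+1}$ and decodes an index $j$. The reward is $(1+\xi_j)/2$ from time $T+2$ onward, and $1/2$ before. Exogenous contexts are independent of $\xi$, so $V_{\rm exo}=1/2$.

In the fleet, let $X_j=\sum_i\xi^i_j$. The adversary transmits an index minimizing $X_j$. By symmetry, the expected reward after decoding is at most

$$\frac12+\frac1{2N}\Big(\frac34\,\mathbb E\min_jX_j+\frac14\,\mathbb E\max_jX_j\Big)=\frac12-\frac{\mathbb E\max_jX_j}{4N}.$$

Put $k=\min\{N,\lfloor\frac13\log K\rfloor\}$, and split the copies into $k$ blocks of size at least $N/(2k)$. By the Paley–Zygmund inequality, a sum of $b$ independent signs is at least $\sqrt b/2$ with probability at least $3/32>e^{-3}$. Hence each $X_j$ is at least $\sqrt{Nk/8}$ with probability at least $e^{-3k}\ge1/K$.

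The $X_j$ are independent. With probability at least $1-e^{-1}-2^{-K}\ge1/2$, one of them is this large and another is nonpositive. Therefore

$$\mathbb E\max_jX_j=\tfrac12\,\mathbb E\big[\max_jX_j-\min_jX_j\big]\ge\tfrac14\sqrt{Nk/8}.$$

Finally, $\gamma^{T+2}\ge1/32$, and $k\ge\min\{N,I/12\}$ for large $H$. □

### A.4. Sending a Message through the Context

From now on, we work in the setting of Section 4.

**Lemma A.1.** $I\le B$.

*Proof.* Take $\mu$ uniform. By convexity it suffices to consider $q=\delta_x$, for which the divergence equals

$$\Big(\beta+\frac{1-\beta}Z\Big)\log\big(1+\beta(Z-1)\big)+\frac{(1-\beta)(Z-1)}Z\log(1-\beta).$$

By $\log(1+u)\le u$, the two terms with factor $1-\beta$ have nonpositive sum. The remaining term is at most $\beta\log(1+\beta Z)$. □

The next lemma lets the endogenous state compute linear functions of a message that is too long to store.

**Lemma A.2.** *There is an absolute constant $c_1>0$ such that the following holds under (7). For every positive integer $k\le c_1B$, there is an explicit deterministic automaton, the* receiver, *with $(ZH)^{O(1)}$ states. It reads $T_0=\lfloor H/40\rfloor$ contexts and emits a vector in $\mathbb F_2^k$ at each step. For every $y\in\mathbb F_2^k$, some exogenous disturbance makes the emitted vectors sum to $y$ with probability at least $0.95$.*

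*Proof.* Consider a circular tape of $\lceil k/b\rceil$ cells of $b$ bits each, initially zero. A command moves the pointer left, moves it right, or adds some $w\in\mathbb F_2^b$ to the current cell. Adding zero is the null command. The receiver stores the pointer but not the tape, and it emits each change to the first $k$ tape bits.

We divide time into $R$ rounds. In each round, the sender's intended command will be executed with probability at least $\lambda$. A different non-null command will be executed with probability at most $\lambda/100$.

- *Case $\beta Z\ge400$.* Take $b=\lfloor\log_2(\beta Z/200)\rfloor$. Assign distinct contexts to the $2^b+1\le\beta Z/100$ non-null commands, and read all other contexts as null. The sender puts $q$ on a context for the intended command. This gives $\lambda=\beta$ and $R=T_0$.

- *Case $\beta Z<400$.* Take $b=1$, so that a command is described by two bits. To send a bit, the sender puts $q$ on one of two fixed contexts for $L=\lceil160800/(\beta^2Z)\rceil$ steps. The receiver compares their counts. Each step changes the difference by a variable with mean $\beta$ in the intended direction and variance at most $\beta+2/Z\le402/Z$. By Chebyshev's inequality, the bit is wrong with probability at most $1/400$. This gives $\lambda=1/2$ and $R=\lfloor T_0/(2L)\rfloor$.

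In both cases $\lambda Rb=\Omega(B)$ and $\lambda R=\Omega(c_0)$. For small $c_1$ and large $c_0$, we therefore have

$$2\lceil k/b\rceil\le\lambda R/4-5.$$

The pointer and counters need $(ZH)^{O(1)}$ states.

Let $d$ be the least number of commands needed to make the tape equal to $y$, padded with zeros. Initially $d\le2\lceil k/b\rceil$. Every command has an inverse, so each command changes $d$ by at most one. The sender knows the tape and pointer from past contexts. It chooses a command that decreases $d$, or the null command if $d=0$.

Let $d'$ be the next value. If $d\ge1$, then $\mathbb E2^{d'}\le(1-\lambda/2+\lambda/100)2^d$. If $d=0$, then $\mathbb E[2^{d'}-1]\le\lambda/100$. In either case,

$$\mathbb E[2^{d'}-1]\le(1-\lambda/4)(2^d-1)+\lambda/100.$$

After $R$ rounds, $\Pr(d>0)\le\mathbb E[2^d-1]\le e^{-5}+0.04<0.05$. □

**Conventions for the two constructions.** The endogenous state runs a protocol on a fixed schedule, using a clock. In an *action step*, it reads the agent's action as a bit. In a *coin step*, it reads the parity of the context as a bit. A disturbance can make the coins independent and uniform by taking $q$ uniform.

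The protocol ends at a fixed time $T\le H/20$ in a win or a loss. The reward is $1$ forever after a win, and $0$ otherwise. The return is thus $\gamma^T\Pr(\text{win})$, where $0.95\le\gamma^T\le1$.

### A.5. Proof of Theorem 4.1

Let $k$ be the largest power of two not exceeding $\min\{c_1B,H/100\}$. Let $v$ be the largest power of two not exceeding $\min\{\frac1{10}\log_2S,\ H/(100k)\}$. Then $kv=\Omega(D)$, and $k$ exceeds any prescribed constant once $c_0$ is large.

Put $Q=1024k$. There exist linear maps $\phi_1,\dots,\phi_Q:\mathbb F_2^k\to\mathbb F_2^5$ such that each nonzero vector lies in at most $Q/16$ of their kernels. Indeed, for independent uniformly random maps, Hoeffding's inequality and a union bound give failure probability at most $2^ke^{-2Q/1024}<1$.

The protocol is as follows.

1. The agent writes an index $\rho\in\{1,\dots,Q\}$.
2. Coins reveal rows $x_1,\dots,x_v\in\mathbb F_2^k$. The state keeps only $\rho$ and $\phi_\rho(x_1),\dots,\phi_\rho(x_v)$, updating them by linearity.
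3. Coins reveal a position $(i,j)$. The agent then writes a bit $a$.
4. The receiver delivers $y\in\mathbb F_2^k$. The state keeps $\phi_\rho(y)$ and $y_j$, again by linearity.
5. The agent loses exactly when $\phi_\rho(y)=\phi_\rho(x_i)$ and $y_j\ne a$.

This takes at most $H/100+H/40+O(\log H)\le H/20$ steps. It uses at most $2^{5v}(ZH)^{O(1)}\le S$ states.

**The value is large.** Let the agent choose $\rho$ uniformly, remember $x$, and answer $a=x_{ij}$. It loses only if $y-x_i$ is a nonzero vector in the kernel of $\phi_\rho$. Under any exogenous disturbance, $y-x_i$ is independent of $\rho$. Hence $V_{\rm exo}\ge0.95\cdot\frac{15}{16}>0.89$.

**Small memory fails.** Let the disturbance make the contexts uniform through step 3 and then transmit $x_i$. If the transmission succeeds and $a\ne x_{ij}$, the agent loses. A $\frac1{20}$-optimal policy therefore has $\Pr(a\ne x_{ij})\le1/4$.

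Suppose that this policy has $M$ memory states. Let $Y$ be its memory together with the endogenous state at the start of step 3. Then $Y$ takes at most $MQ2^{5v}$ values. The position $(i,j)$ is uniform and independent of $(x,Y)$, and the answer depends on $x$ only through $Y$.

Write $\mathrm{Ent}$ for entropy and $h_{\rm b}$ for binary entropy. Fano's inequality and concavity give

$$\mathrm{Ent}(x|Y)\le\sum_{i,j}\mathrm{Ent}(x_{ij}|Y)\le kv\,h_{\rm b}(1/4).$$

Consequently

$$\log(MQ2^{5v})\ge kv\big(\log2-h_{\rm b}(1/4)\big)\ge0.13\,kv.$$

For large $k$, this gives $\log M\ge0.1\,kv=\Omega(D)$. □

### A.6. Proofs of Theorem 4.2 and Corollary 4.3

If $n\le\log_2S$, decide $\Phi$ by exhaustive search and output an instance with constant reward. Assume from now on that $n>\log_2S$.

Let $\mathbb F$ be the field of size $2^\ell$, where $200n\le2^\ell<400n$. Put

$$v=\Big\lfloor\frac{\log_2S}{4\ell}\Big\rfloor\ge1,\qquad h=\lceil5n/v\rceil.$$

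Field elements are written or drawn in $\ell$ consecutive steps. Represent a literal by $x_i$ or $1-x_i$. For $u\in\mathbb F^n$, define

$$g(x)=\prod_{i=1}^n\big(1+(u_i-1)x_i\big)\prod_{\text{clauses }\mathcal C}\Big(1-\prod_{l\in\mathcal C}(1-l(x))\Big).\tag{10}$$

This polynomial has degree at most four in each $x_i$, and

$$\sum_{x\in\{0,1\}^n}g(x)=\sum_{x\text{ satisfies }\Phi}\ \prod_{i:x_i=1}u_i.\tag{11}$$

As a polynomial in $u$, the right side has degree at most $n$. It is the zero polynomial exactly when $\Phi$ is unsatisfiable.

**The protocol.** The agent tries to prove that (11) is zero. The state cannot store the coins, so the agent must repeat them when they are needed. The disturbance then audits these repetitions.

1. The agent writes $\rho\in\mathbb F$. Coins then reveal $u_1,\dots,u_n$. Set $\sigma_0=0$.

2. For $i=1,\dots,n$, the agent writes a univariate polynomial $g_i$ of degree at most four. It loses unless $g_i(0)+g_i(1)=\sigma_{i-1}$. Coins then reveal $\xi_i\in\mathbb F$, and the stored claim becomes $\sigma_i=g_i(\xi_i)$.

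3. Let $e_1,\dots,e_L$, with $L\le5n$, list the occurrences of the values $u_i$ and $\xi_i$ in the expression (10) for $g(\xi)$, from left to right. For $t=1,\dots,L$, the agent writes $w_t\in\mathbb F$, and coins then reveal $\alpha_t\in\mathbb F$. The state evaluates (10) factor by factor, with $w_t$ in place of $e_t$. It also accumulates $\Lambda=\sum_t\alpha_tw_t$. The agent loses unless the evaluation equals $\sigma_n$.

4. Pad $e$ and $\alpha$ with zeros to form $v\times h$ arrays. Fix distinct $\theta_1,\dots,\theta_h\in\mathbb F$. Let $\tilde e_i$ and $\tilde\alpha_i$ be the polynomials of degree less than $h$ that interpolate the $i$-th rows at these points. Then $G^*=\sum_{i=1}^v\tilde e_i\tilde\alpha_i$ has degree at most $2h-2$, and

$$\sum_{j=1}^hG^*(\theta_j)=\langle\alpha,e\rangle.$$

 The receiver delivers $(2h-1)\ell$ bits, read as the coefficients of a polynomial $G$. The agent loses if

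$$G(\rho)=G^*(\rho)\quad\text{and}\quad\sum_jG(\theta_j)\ne\Lambda.$$

 If no loss has occurred, the agent wins.

**Resources.** The $2v$ values $\tilde e_i(\rho)$ and $\tilde\alpha_i(\rho)$ are linear in $(u,\xi,\alpha)$. The state updates them as the coins arrive, and they determine $G^*(\rho)$. The values $G(\rho)$ and $\sum_jG(\theta_j)$ are $\mathbb F_2$-linear in the received bits, so they can be updated from the receiver's emissions.

Everything else needs $O(1)$ field elements, the clock and the receiver. The number of states is therefore at most $|\mathbb F|^{2v}(ZH)^{O(1)}\le S$, and the transition table can be computed in time $\mathrm{poly}(S)$.

Since $\ell=O(\log D)$, steps 1–3 take $O(n\ell)=O(cH)$ steps. Since $n>\log_2S$, the message length is

$$(2h-1)\ell=O(n\ell^2/\log S)=O(cB).$$

For small $c$, the protocol ends by time $H/20$ and Lemma A.2 applies.

**If $\Phi$ is unsatisfiable.** Let the agent choose $\rho$ uniformly, write the true partial sums

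$$g_i(X)=\sum_{x_{i+1},\dots,x_n\in\{0,1\}}g(\xi_1,\dots,\xi_{i-1},X,x_{i+1},\dots,x_n),$$

and write $w=e$. For every sequence of coins, it passes steps 2 and 3 and has $\Lambda=\langle\alpha,e\rangle$. It can therefore lose only if $G\ne G^*$ but $G(\rho)=G^*(\rho)$.

Both polynomials are functions of the contexts, so they are independent of $\rho$. The loss probability is at most $2h/|\mathbb F|\le0.05$. Hence $V_{\rm exo}\ge0.95^2\ge0.9$.

**If $\Phi$ is satisfiable.** Let the disturbance make the contexts uniform through step 3 and then transmit $G^*$. This is exogenous, because $G^*$ depends only on the coins. Any policy loses unless one of the following events occurs.

- The sum (11) vanishes. By the Schwartz–Zippel lemma, this has probability at most $n/|\mathbb F|$.
- In some round of step 2, a false claim passes the test and is followed by a true claim. In that round $g_i$ differs from the true partial sum but agrees with it at the fresh point $\xi_i$. The total probability is at most $4n/|\mathbb F|$.
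- For some $t$, we have $w_t\ne e_t$ and $\sum_{t'\le t}\alpha_{t'}(w_{t'}-e_{t'})=0$. Since $\alpha_t$ is drawn after $w_t$, the total probability is at most $5n/|\mathbb F|$.
- The transmission fails. This has probability at most $0.05$.

To verify this, suppose that none occurs and that the agent passes step 2. Then $\sigma_n\ne g(\xi)$, so passing step 3 requires $w\ne e$. Considering the last index at which they differ gives $\Lambda\ne\langle\alpha,e\rangle$. Since $G=G^*$, the agent loses in step 4.

Therefore $V_{\rm exo}\le10n/|\mathbb F|+0.05\le0.1$. □

**Corollary 4.3.** The upper bound follows from (4) and Corollary 3.3. For the lower bound, take

$$Z=2^j,\qquad H=j^2,\qquad\beta=c_0/H,\qquad S=Z^{2c_0}.$$

For large $j$, condition (7) holds, $B=\Theta(j)$ and $D=\Theta(j^2)$. Theorem 4.2 therefore accommodates $n$ variables with $j=\Theta(\sqrt n\log n)$, and the reduction takes time $2^{o(n)}$. Pad the instance to exactly $S$ states. A running time of

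$$S^{o(\log S/(\log\log S)^2)}=2^{o(j^2/\log^2j)}=2^{o(n)}$$

would then contradict ETH. □
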